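# Korpelevich's method with a small constant step for accretive equations in 2-uniformly smooth, $q$-uniformly convex spaces and for obstacle problems in $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $X$ be a 2-uniformly smooth Banach space whose modulus of convexity is of power type, and let $A:X\to X$ be an accretive, $L$-Lipschitz mapping with a zero. We prove that Korpelevich's extragradient method converges weakly to a zero of $A$ for every constant step $0<h\le\sigma_0/L$, where $\sigma_0>0$ depends only on $X$. The same holds for solvable variational inequalities with a Lipschitz accretive operator on an order interval of $L_p$, $2<p<\infty$. Neither inverse-strong accretivity nor weak continuity of the duality mapping is assumed. In both settings, adding a viscosity term with weights $1/(n+2)$ gives strong convergence. The smallest of the first $n$ residuals is $O(n^{-1/2})$. For each $\gamma<1/2$, the last residual is $O(n^{-\gamma})$ under a step bound that also depends on $\gamma$.

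**MSC:** 47H06; 47H09; 47J20; 47J25

**Keywords:** extragradient method; accretive operator; variational inequality; viscosity approximation; proximal point algorithm; uniform smoothness; uniform convexity

## 1 Introduction

Throughout, Banach spaces are real. The moduli of convexity and smoothness of a space $X$ are

$$\delta_X(\epsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\Big\},$$

$$\rho_X(\tau)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|=\tau\Big\}.$$

One calls $X$ *2-uniformly smooth* if $\rho_X(\tau)\le c\tau^2$ for some $c>0$. It is *$q$-uniformly convex*, where $2\le q<\infty$, if $\delta_X(\epsilon)\ge c\epsilon^q$ for some $c>0$. For $2\le p<\infty$, the spaces $L_p$, the Schatten classes $S_p$, and their subspaces and quotients have both properties, with $q=p$.

In a smooth space, each $x$ determines a unique $Jx\in X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The map $J$ is the normalized duality mapping. We put $j(x)=Jx/\|x\|$ for $x\ne0$.

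**Definition 1.1** Let $C$ be a subset of a smooth space $X$. A mapping $A:C\to X$ is

(i) *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$;

(ii) *inverse-strongly accretive* if, for some $\alpha>0$, $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

A set-valued operator $B$ is *$m$-accretive* if $I+B$ is onto and $\langle a-a',J(y-y')\rangle\ge0$ whenever $a\in By$ and $a'\in By'$. Its resolvent $(I+B)^{-1}$ is then single-valued and nonexpansive.

Let $C$ be nonempty, closed and convex. Aoyama, Iiduka and Takahashi [1] considered the problem of finding $x^*\in C$ such that

$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $\Omega$ for its solution set. For $C=X$, the problem is the equation $Ax^*=0$. Problem (1.1) is also the general system of variational inequalities of Yao *et al.* [2] and Latif *et al.* [3] with the second operator equal to zero.

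A retraction $\Pi_C:X\to C$ is *sunny* if it maps the whole ray from $\Pi_Cx$ through $x$ to $\Pi_Cx$. Such retractions turn (1.1) into a fixed point problem.

**Lemma 1.1** (See [1]) *Let $X$ be smooth, let $\Pi_C$ be a sunny nonexpansive retraction onto $C$, let $A:C\to X$ be accretive, and let $h>0$. Then $x^*\in\Omega$ if and only if $x^*=\Pi_C(x^*-hAx^*)$.*

Korpelevich's extragradient method [4] is

$$y_n=\Pi_C(x_n-hAx_n),\qquad x_{n+1}=\Pi_C(x_n-hAy_n). \tag{1.2}$$

In a Hilbert space it converges weakly whenever $A$ is monotone and $L$-Lipschitz, $\Omega\ne\emptyset$ and $0<hL<1$; see [4, 5]. Its purpose is to treat operators, such as rotations, for which $I-hA$ is not nonexpansive for any $h>0$.

Several schemes in 2-uniformly smooth spaces have been modelled on (1.2), among them those of Yao and Maruster [6], Yao *et al.* [2] and Latif *et al.* [3]. Like [1], they require inverse-strong accretivity. That assumption makes $I-hA$ nonexpansive for small $h$, so it excludes the operators for which (1.2) was designed.

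Lipschitz accretive operators can be treated by regularized iterations whose steps tend to zero, as in Chidume and Zegeye [7]. Mirror-prox methods [8] concern monotone mappings into $X^*$, which form a different class. The residual estimates in [9, 10] for (1.2), and in [11, 12] for anchored variants, use an inner product.

We study (1.2) itself, with $A$ only accretive and Lipschitz, in two settings:

**(I)** $X$ is 2-uniformly smooth and $q$-uniformly convex for some $q<\infty$, and $C=X$.

**(II)** $X=L_p(\mu)$, where $\mu$ is $\sigma$-finite and $2<p<\infty$, and $C=\{x\in X:\varphi_-\le x\le\varphi_+\}$ is nonempty. The obstacles $\varphi_\pm$ are measurable and may take infinite values.

In (II), $\Pi_C$ is pointwise truncation. This setting includes nonlinear complementarity problems.

When $\Omega\ne\emptyset$ and $hL$ is below a constant depending only on $X$, we prove that (1.2) converges weakly and that a viscosity version converges strongly (Theorems 4.2 and 4.3). Theorem 4.1 gives stability and residual estimates. We know of no earlier convergence theorem for (1.2) with a constant step and a general Lipschitz accretive operator, even for $C=X=\ell_p$ with $p>2$.

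The Hilbert space proof shows that $\sum\|x_n-y_n\|^2<\infty$, and this is false in setting (I) (Example 4.1). We prove instead that the corrections $Ax_n-Ay_n$ are square summable. The main step, Theorem 3.1, repeatedly removes the mean velocity from a nearly stationary trajectory while changing the values of $A$ very little.

Three earlier ideas enter the proof. The interpretation of (1.2) as an approximate proximal step comes from [8, 13, 14]. Comparison of a difference scheme at two times follows Kobayashi [15]. The argument that an almost isometric nonexpansive map is almost affine on a segment is due to Bruck [16].

## 2 Preliminaries

Let $K\ge2$, and let $q\ge2$ be an integer. We say that a smooth space $Y$ is of *class $(K,q)$* if

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2,\quad\forall x,y\in Y, \tag{2.1}$$

and, for all $R,\epsilon>0$,

$$\|x\|,\|y\|\le R,\quad\|x+y\|\ge2R-\epsilon\quad\Longrightarrow\quad\|x-y\|\le KR^{1-1/q}\epsilon^{1/q}. \tag{2.2}$$

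Both conditions persist when $K$ and $q$ are increased. Taking square roots in (2.1) gives

$$\|u+w\|\le\langle u+w,j(u)\rangle+\frac{K\|w\|^2}{2\|u\|},\qquad u\ne0. \tag{2.3}$$

A *weighted $\ell_r$-sum* of $X$ is a finite power of $X$ with norm $\|\xi\|=(\sum_i\omega_i\|\xi_i\|^r)^{1/r}$, where $\omega_i>0$. Its duality mapping satisfies

$$\langle a,J\xi\rangle=\|\xi\|^{2-r}\sum_i\omega_i\|\xi_i\|^{r-2}\langle a_i,J\xi_i\rangle,\qquad\xi\ne0. \tag{2.4}$$

**Lemma 2.1** (See [17, 18]) *Let $X$ be 2-uniformly smooth with modulus of convexity of power type, and let $2\le r<\infty$. There are $K$ and $q$, depending only on $X$ and $r$, such that $X$ and all its weighted $\ell_r$-sums are of class $(K,q)$.*

Indeed, these sums embed isometrically in $\ell_r(X)$. By [17], that space is 2-uniformly smooth and has a modulus of convexity of power type. The first property gives (2.1) by [18], and the second is (2.2).

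**Lemma 2.2** *Let $Y$ satisfy (2.1). Given $x,x^+,y,\bar x,\bar x^+,\bar y\in Y$, put*

$$u=y-\bar y,\qquad w=x^+-\bar x^+-u,\qquad g=(x-x^+)-(\bar x-\bar x^+).$$

*Then the following hold, the last two for $u\ne0$:*

(i) $\|x^+-\bar x^+\|^2\le\|x-\bar x\|^2-2\langle g,Ju\rangle+K\|w\|^2$;

(ii) $\|x^+-\bar x^+\|\le\|x-\bar x\|-\langle g,j(u)\rangle+K\|w\|^2/(2\|u\|)$;

(iii) $2\|x^+-\bar x^+\|\le\|x-\bar x^+\|+\|x^+-\bar x\|-\langle g,j(u)\rangle+K\|w\|^2/\|u\|$.

*Proof* We have $x^+-\bar x^+=u+w$, $x-\bar x=u+w+g$ and $(x-\bar x^+)+(x^+-\bar x)=2(u+w)+g$. For (i), combine (2.1) with $\|u+w+g\|^2\ge\|u\|^2+2\langle w+g,Ju\rangle$. For (ii) and (iii), use (2.3) and $\|j(u)\|=1$. □

**Lemma 2.3** (See [19, 20]) *Let $X$ be uniformly convex and uniformly smooth, let $B$ be $m$-accretive with $B^{-1}0\ne\emptyset$, and put $T=(I+B)^{-1}$. For each $x\in X$, the sequence $\{T^nx\}$ converges weakly to a zero of $B$.*

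**Lemma 2.4** (See [21]) *Let $C$ be a closed convex subset of a uniformly smooth space. Let $T:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. Suppose that $\{\beta_n\}\subset(0,1)$ is nonincreasing, $\beta_n\to0$ and $\sum\beta_n=\infty$. Then every sequence in $C$ satisfying $\xi_{n+1}=\beta_nf(\xi_n)+(1-\beta_n)T\xi_n$ converges strongly to the unique $\tilde x\in\operatorname{Fix}(T)$ such that*

$$\langle\tilde x-f(\tilde x),J(\tilde x-x)\rangle\le0,\quad\forall x\in\operatorname{Fix}(T).$$

**Lemma 2.5** (See [22]) *Suppose that $0\le s_{n+1}\le(1-\alpha_n)s_n+\epsilon_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $s_n\to0$.*

## 3 Implicit iterative schemes

The implicit scheme for an $m$-accretive operator $B$ is $x_n-x_{n+1}\in Bx_{n+1}$. We consider perturbations in which the operator is evaluated at a point $y_n$ near $x_{n+1}$. Throughout this section, $Y$ is of class $(K,q)$ and

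$$v_n=x_n-x_{n+1}.$$

The first lemma shows that the growth of chord lengths suffers only a logarithmic loss from this perturbation.

**Lemma 3.1** *Let $x_0,\dots,x_k$ and $y_l,a_l$ $(0\le l<k)$ belong to $Y$, and put $\lambda_l=\|x_0-x_l\|$. Suppose that, for $0\le l<k$,*

$$\|y_l-x_{l+1}\|\le\nu,\qquad\langle a_0-a_l,J(y_0-y_l)\rangle\ge-\nu^2,$$

$$\|v_l-a_l\|\le\tau,\qquad\big|\|x_1-x_{l+1}\|-\lambda_l\big|\le\tau.$$

*If $s=\|v_0\|>0$ and*

$$\Delta:=5k\tau+\frac{20K\nu^2(1+\log k)}{s}\le\frac s4,$$

*then $\lambda_l-\lambda_{l-1}\ge s-\Delta$ for $1\le l\le k$.*

*Proof* We have $\lambda_1-\lambda_0=s$. Suppose that the conclusion holds up to an index $n<k$. Let $1\le l\le n$ and $u=y_0-y_l$. The bound on $\Delta$ gives $\tau\le s/20$ and $\nu\le s/8$. Hence

$$\|u\|\ge\lambda_l-\tau-2\nu\ge\tfrac34ls-\tfrac1{20}s-\tfrac14s\ge\tfrac14ls.$$

Also $\langle v_0-v_l,j(u)\rangle\ge-\nu^2/\|u\|-2\tau$. Apply Lemma 2.2(iii) to the triples $(x_0,x_1,y_0)$ and $(x_l,x_{l+1},y_l)$, for which $\|w\|\le2\nu$. This yields

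$$\lambda_{l+1}-2\lambda_l+\lambda_{l-1}\ge-5\tau-\frac{(4K+1)\nu^2}{\|u\|}\ge-5\tau-\frac{20K\nu^2}{ls}.$$

Summing over $1\le l\le n$ gives $\lambda_{n+1}-\lambda_n\ge s-\Delta$. □

We next describe trajectories whose velocities nearly follow an orbit of an isometry.

**Definition 3.1** Let $F$ map a subset of $Y$ into $Y$, let $H\ge2$ be an integer, and let $\nu>0$. An *$H$-chain for $F$ with tolerance $\nu$* consists of $m$-accretive operators $B_0,\dots,B_H$ with domains contained in that of $F$, points $x_0,\dots,x_{H+1}\in Y$, pairs $(y_n,a_n)$ with $a_n\in B_ny_n$ for $0\le n\le H$, and a linear isometry $U$ of $Y$, such that:

(C1) $\langle a-a',J(y-y')\rangle\ge-\nu^2$ whenever $a\in B_ny$ and $a'\in B_ly'$;

(C2) $\|Fy-Fy'\|\le K\|a-a'\|^{1/q}\|y-y'\|^{1-1/q}$ whenever $a\in B_ny$ and $a'\in B_ny'$;

(C3) $\|v_n-a_n\|\le\nu/H$ and $\|y_n-x_{n+1}\|\le(1+1/H)\nu$ for $0\le n\le H$;

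(C4) $\|v_{n+1}-Uv_n\|\le\nu/H$ for $0\le n<H$;

(C5) $\|v_0\|\le\nu\log H$.

For equations one may think of $B_n=F$. Distinct operators $B_n$ are needed only for obstacles.

**Lemma 3.2** *Put $\Lambda=12q^2$. There is an integer $H_0\ge32$, depending only on $K$ and $q$, with the following property. For every integer $G\ge H_0$ and every $G^\Lambda$-chain for $F$ with tolerance $\nu$, there is a $G$-chain for $F$ with tolerance $\nu$ whose points $y_n'$ satisfy*

$$\|Fy_n'-Fy_n\|\le\nu/G,\qquad0\le n\le G.$$

*Proof* After rescaling the norm, we may assume that $\nu=1$. Constants in $O(\cdot)$ depend only on $K$ and $q$, and $G$ is taken large in terms of these two numbers. Put

$$k=G^{4q^2},\qquad H=k^3=G^\Lambda,\qquad s=\|v_0\|.$$

If $s\le\log G$, it suffices to truncate the given chain. We therefore assume that $\log G<s\le\Lambda\log G$. By (C3) and (C4),

$$\|v_n\|\le s+1,\qquad\|a_n\|\le s+2\le G,\qquad0\le n\le H, \tag{3.1}$$

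$$\|(x_{n+1}-x_{n+l+1})-U(x_n-x_{n+l})\|\le l/H,\qquad n+l\le H. \tag{3.2}$$

*Step 1. Removing the mean velocity.* Put $b=(x_0-x_k)/k$. Apply Lemma 3.1 with $2$ in place of $\nu$ and with $\tau=k^{-2}$. Since $\log k\le4q^2s$, we have $\Delta=O(1)$, and so $\Delta\le s/4$. It follows that $s-O(1)\le\|b\|\le s+1$ and

$$\langle v_0,j(b)\rangle\ge\lambda_k-\|x_1-x_k\|\ge\lambda_k-\lambda_{k-1}-\tau\ge s-O(1).$$

Thus $\|v_0+b\|\ge2s-O(1)$. By (2.2),

$$\|v_0-b\|=O(s^{1-1/q})\le\log G. \tag{3.3}$$

Keep the isometry $U$ and define

$$B_n'=B_n-b,\qquad x_n'=x_n-(G+1-n)b.$$

The operators $B_n'$ are $m$-accretive and satisfy (C1) and (C2). The new velocities are $v_n'=v_n-b$, so (3.3) is (C5) for a $G$-chain. By (3.1) and (3.2),

$$\|Ub-b\|\le\frac1H+\frac{\|v_0-v_k\|}{k}=O(G/k).$$

This gives (C4) for a $G$-chain.

*Step 2. Moving the evaluation points.* Fix $0\le n\le G$. Put $t=(G-n)/k$ and $u=y_n-y_{n+k}$. By (C3) and (3.1),

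$$\|u-kb\|=O(G^2). \tag{3.4}$$

In particular, $\|u\|\ge k$ and $t\|u\|=O(G^2)$. Apply Lemma 2.2(ii) at the times $n$ and $n+k$. Together with (3.2) and (C3), it gives

$$\langle a_n-a_{n+k},j(u)\rangle\le\frac{k+2}{H}+\frac{8K}{k}.$$

Put $\xi=y_n+a_n$ and $\bar\xi=y_{n+k}+a_{n+k}$. By (2.3) and (3.1), there is a number $\epsilon$ such that

$$\|\xi-\bar\xi\|\le\|u\|+\epsilon,\qquad2/k\le\epsilon=O(G^2/k).$$

Since $B_n$ is $m$-accretive, we can choose $y_n'$ and $a\in B_ny_n'$ with

$$y_n'+a=(1-t)\xi+t\bar\xi.$$

The resolvent of $B_n$ is nonexpansive, so

$$\|y_n-y_n'\|\le R:=t\|u\|+\epsilon=O(G^2). \tag{3.5}$$

Consequently $d:=\|y_n'-y_{n+k}\|\ge k/2$. Condition (C1) gives $d^2-1\le(1-t)\|\xi-\bar\xi\|d$, and hence $d\le(1-t)\|u\|+2\epsilon$. Therefore

$$\langle y_n-y_n',j(u)\rangle\ge\|u\|-d\ge t\|u\|-2\epsilon.$$

The vectors $y_n-y_n'$ and $tu$ thus have norm at most $R$, while their sum has norm at least $2R-4\epsilon$. By (2.2),

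$$\|y_n-y_n'-tu\|=O(G^2k^{-1/q}). \tag{3.6}$$

Since $a-a_n=(y_n-y_n'-tu)-t(a_n-a_{n+k})$, we also have

$$\|a-a_n\|=O(G^2k^{-1/q}). \tag{3.7}$$

Set $a_n'=a-b\in B_n'y_n'$. Then (3.7) gives $\|v_n'-a_n'\|=O(G^{-2})$. By (3.4) and (3.6), the point $y_n'$ differs from $y_n-(G-n)b$ by $O(G^{-2})$. Since $x_{n+1}'=x_{n+1}-(G-n)b$, we get $\|y_n'-x_{n+1}'\|\le1+O(G^{-2})$. This proves (C3) for a $G$-chain.

Finally, (C2), (3.5) and (3.7) give

$$\|Fy_n'-Fy_n\|=O(G^2k^{-1/q^2})=O(G^{-2})\le1/G.\qquad\square$$

We can now prove the main result of this section. The bound on the Lipschitz constant is independent of $H$, although (C5) permits arbitrarily large velocities as $H$ grows.

**Theorem 3.1** *Let $H_0$ and $\Lambda$ be as in Lemma 3.2, and put $\sigma_1=1/(8\log H_0+24)$. Suppose that $F$ is $\sigma_1$-Lipschitz and that $H=H_0^{\Lambda^i}$ for an integer $i\ge0$. Then every $H$-chain for $F$ with tolerance $\nu$ satisfies*

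$$\|Fy_0-Fy_1\|\le\nu/4.$$

*Proof* Applying Lemma 3.2 $i$ times produces an $H_0$-chain, with points $\hat y_n$, such that

$$\|F\hat y_n-Fy_n\|\le\nu\sum_{l\ge0}H_0^{-\Lambda^l}\le\frac{2\nu}{H_0}\le\frac\nu{16},\qquad n=0,1.$$

Conditions (C3)–(C5) for this chain give $\|\hat y_0-\hat y_1\|\le(\log H_0+3)\nu$. Hence $\|F\hat y_0-F\hat y_1\|\le\nu/8$, and the triangle inequality finishes the proof. □

## 4 Explicit iterative schemes

Throughout this section, $(X,C)$ is as in (I) or (II), and $A:C\to X$ is accretive and $L$-Lipschitz.

**Algorithm 4.1** Let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$, let $h>0$, and let $0\le\beta_n\le1/(n+2)$. Starting from any $x_0\in C$, compute

$$\begin{cases}y_n=\Pi_C(x_n-hAx_n),\\ z_n=\Pi_C(x_n-hAy_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)z_n.\end{cases} \tag{4.1}$$

For $\beta_n\equiv0$, this is Korpelevich's method (1.2).

In setting (II), we multiply $A$ by the indicator function of $\{\varphi_-<\varphi_+\}$. This changes neither the iterates nor $\Omega$, and it preserves accretivity and the Lipschitz bound. We may therefore assume that all values of $A$ vanish on $\{\varphi_-=\varphi_+\}$.

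Put $F=hA$ and $\sigma=hL$, and assume that $\sigma\le1/4$. Write

$$a_n=x_n-z_n,\qquad m_n=Fx_n-Fy_n,\qquad e_n=x_{n+1}-z_n.$$

Thus $v_n=x_n-x_{n+1}=a_n-e_n$. Since $\Pi_C$ is nonexpansive, $\|z_n-y_n\|\le\|m_n\|\le\sigma\|x_n-y_n\|$. It follows that

$$\|x_n-y_n\|\le2\|a_n\|,\qquad\|m_n\|\le\|a_n\|,\qquad\|y_n-x_{n+1}\|\le\|m_n\|+\|e_n\|. \tag{4.2}$$

Our first two lemmas put (4.1) in the form considered in Section 3. The first is needed only for obstacles, and it uses $p>2$.

**Lemma 4.1** *In setting (II), let $y,y'\in C$, $d=y-y'$ and $g=Fy-Fy'$. There is a constant $\kappa_p$, depending only on $p$, such that*

$$\|g\|^{p^3}\le\kappa_p\|d\|^{p^3-p}\int|g|\,|d|^{p-1}\,d\mu. \tag{4.3}$$

*Proof* Constants in this proof depend only on $p$. Put $\psi(t)=|t|^{p-2}t$, so that $Jx$ is a positive multiple of $\psi(x)$.

Choose $c\in C$ and a strictly positive $w\in L_p$. Let $c_0$ and $w_0$ be half the sum and half the difference of $\Pi_C(c+w)$ and $\Pi_C(c-w)$. Then $w_0>0$ on $\{\varphi_-<\varphi_+\}$, and $c_0+\theta\in C$ whenever $|\theta|\le w_0$. Both sides of (4.3) are continuous in $(y,y')$. We may therefore assume that

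$$y,y'\in(1-\alpha)C+\alpha c_0\quad\text{for some }\alpha\in(0,1). \tag{4.4}$$

By rescaling, we may also assume that $\|d\|=1$, so that $\|g\|\le1$.

Take any $\delta\in(0,1]$ with $\int|g||d|^{p-1}\le\delta$. Put $\epsilon=\delta^{1/p}$, $\eta=\epsilon^{1/p}$ and $E=\{|d|\le\epsilon|g|\}$. Then

$$\int_{E^c}|g|^p\le\epsilon^{1-p}\delta=\epsilon. \tag{4.5}$$

Fix $Q>0$. Let $\theta$ equal $g$ on $E\cap\{|g|\le Qw_0\}$ and vanish elsewhere. Since $|d|\le\epsilon|\theta|$ wherever $\theta\ne0$, we have the pointwise bound

$$|\psi(d+s\theta)-\psi(d)-\psi(s)\psi(\theta)|\le O(\epsilon)|\theta|^{p-1},\qquad|s|\le2. \tag{4.6}$$

Let $\zeta_N$ be the continuous $1/N$-periodic function with $\zeta_N(0)=0$, slope $\eta$ on the first two thirds of each period, and slope $-2\eta$ on the last third. By (4.4), for large $N$ the path

$$\Gamma(t)=y'+td+\zeta_N(t)\theta,\qquad0\le t\le1,$$

lies in $C$. It joins $y'$ to $y$ and has length at most $3$.

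Let $[t_i,t_{i+1}]$ be its $2N$ intervals of linearity, let $s_i$ be the corresponding slopes of $\zeta_N$, and put $g_i=F\Gamma(t_{i+1})-F\Gamma(t_i)$. Accretivity gives $\int g_i\psi(d+s_i\theta)\ge0$. We sum these inequalities, using (4.6), $\sum g_i=g$ and $\sum\|g_i\|\le3$, to obtain

$$0\le\delta+\sum_i\psi(s_i)\int g_i\psi(\theta)+O(\epsilon). \tag{4.7}$$

The function $\phi(t)=\int F(y'+td)\psi(\theta)$ is Lipschitz, and $\phi(1)-\phi(0)=\|\theta\|^p$. Since $|\zeta_N|\le\eta/N$, the integral $\int g_i\psi(\theta)$ differs from $\phi(t_{i+1})-\phi(t_i)$ by at most $2\eta/N$. The sum in (4.7) therefore equals

$$\int_0^1\psi(\zeta_N'(t))\phi'(t)\,dt+O(\eta^p).$$

As $N\to\infty$, the functions $\psi(\zeta_N')$ converge weak* in $L_\infty(0,1)$ to their mean, which is $-\frac13(2^{p-1}-2)\eta^{p-1}$. Since $\delta\le\epsilon=\eta^p$, inequality (4.7) yields

$$\tfrac13(2^{p-1}-2)\eta^{p-1}\|\theta\|^p\le O(\eta^p).$$

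As $p>2$, this gives $\|\theta\|^p=O(\eta)$.

The function $g$ vanishes where $w_0$ does. Letting $Q\to\infty$ and adding (4.5), we get $\|g\|^p=O(\delta^{1/p^2})$. This proves (4.3). □

**Lemma 4.2** *There are $m$-accretive operators $B,B_0,B_1,\dots$, with domains in $C$ and with $B$ independent of the iterates, such that:*

(i) *$B^{-1}0=\Omega$ and $a_n\in B_ny_n$.*

(ii) *If $a\in B_ny$ and $a'\in B_ly'$, then*

$$\langle a-a',J(y-y')\rangle\ge-\tfrac14\big(\|m_n\|^2+\|m_l\|^2\big).$$

*The same holds with $B$ in place of $B_l$ and $0$ in place of $m_l$.*

(iii) *Each $B_n$ satisfies* (C2), *provided that $K$ and $q$ are large enough in terms of $X$.*

*Proof* In setting (I), take $B=B_n=F$. The contraction principle shows that $I+F$ is onto, and (i)–(iii) are immediate.

Consider setting (II), and put $u_n=x_n-Fy_n-z_n$ and $u_n'=x_n-Fx_n-y_n$. By the definition of truncation, almost everywhere,

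$$u_n(t-z_n)\le0,\qquad u_n'(t-y_n)\le0\qquad\text{for all real }t\in[\varphi_-,\varphi_+].$$

Also $u_n-u_n'=m_n-(z_n-y_n)$. For such $t$, it follows that

$$u_n(t-y_n)\le u_n(z_n-y_n)\le(u_n-u_n')(z_n-y_n)\le m_n^2/4. \tag{4.8}$$

At each point of the measure space, define a convex function on $\mathbb R$ by

$$\Phi_n(t)=\max\{0,u_n(t-y_n)\}\quad\text{for }t\in[\varphi_-,\varphi_+],$$

and $\Phi_n(t)=+\infty$ otherwise. For $y\in C$, let $M_ny$ be the set of all $c\in L_p$ with $c\in\partial\Phi_n(y)$ almost everywhere. Define $M$ in the same way with $0$ in place of $u_n$. Put

$$B_n=F+M_n,\qquad B=F+M.$$

The operator $M_n$ is pointwise monotone, so $B_n$ is accretive. The resolvent of $M_n$ is the nonexpansive map $P_n:L_p\to C$ given by

$$P_n\xi=\Pi_C\big(\xi-\pi_n(\xi-y_n)\big),$$

where $\pi_n$ is truncation to the interval with endpoints $0$ and $u_n$. For each $\xi$, the contraction $y\mapsto P_n(\xi-Fy)$ has a fixed point in $C$. Hence $I+B_n$ is onto. The same argument applies to $B$, because the resolvent of $M$ is $\Pi_C$. Lemma 1.1 and the inclusion $u_n\in M_ny_n$ now give (i).

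By (4.8), $0\le\Phi_n\le m_n^2/4$ on its domain. For $c\in M_ny$ and $c'\in M_ly'$, the subgradient inequalities therefore give

$$(c-c')(y-y')\ge-\tfrac14(m_n^2+m_l^2)\quad\text{almost everywhere}.$$

Multiply by $|y-y'|^{p-2}$, integrate, and use Hölder's inequality and the accretivity of $F$. This proves (ii), and the argument for $B$ is identical.

For (iii), let $a=Fy+c$ and $a'=Fy'+c'$, where $c\in M_ny$ and $c'\in M_ny'$. Use the notation $d,g,\psi$ of Lemma 4.1. Since $(c-c')d\ge0$ pointwise and $\int g\psi(d)\ge0$,

$$\int|c-c'||d|^{p-1}=\int(c-c')\psi(d)\le\|a-a'\|\|d\|^{p-1}.$$

Thus $\int|g||d|^{p-1}\le2\|a-a'\|\|d\|^{p-1}$. Lemma 4.1 gives (C2) with exponent $1/p^3$. Since $\|g\|\le\|d\|$, it then holds for every $q\ge p^3$. □

Put $T=(I+B)^{-1}$. Then $T$ maps $X$ into $C$ and $\operatorname{Fix}(T)=\Omega$. Apply Lemma 2.2(i) to the triples $(x_n,z_n,y_n)$ and $(\xi,T\xi,T\xi)$. With Lemma 4.2(ii), this gives

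$$\|z_n-T\xi\|^2\le\|x_n-\xi\|^2+2K\|m_n\|^2,\quad\forall\xi\in X. \tag{4.9}$$

Our task is therefore to prove that $\sum\|m_n\|^2<\infty$.

Fix $\gamma\in[0,1/2)$ and define $r\ge2$ by $\gamma=1/2-1/r$. Choose $K$ and $q$ for which Lemmas 2.1 and 4.2(iii) hold, and assume that $\sigma\le\sigma_1$, with $\sigma_1$ as in Theorem 3.1. From now on, $\lesssim$ denotes an inequality up to a constant depending only on $X$ and $\gamma$.

For a finite interval $I$ of integers, let $|I|$ be its number of elements. Let $(2l+1)I$ be the interval obtained by adding $l|I|$ integers at each end. For any sequence $\{\xi_n\}$ in $X$, put

$$|\xi|_I=\Big(\sum_{n\in I}\|\xi_n\|^r\Big)^{1/r}.$$

**Lemma 4.3** *There is $M_0=M_0(X,\gamma)$ with the following property. Let $|I|=M\ge M_0$ and $3I\subset[0,\infty)$. Suppose that, for some $x^*\in X$, we have $\|x_n-x^*\|\le D$ and $\|e_n\|\le D/M$ for all $n\in3I$. Then*

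$$|m|_I\lesssim\frac{|a|_{3I}+DM^{-\gamma}}{\log M}, \tag{4.10}$$

$$|a|_I\lesssim DM^{-\gamma}+\sqrt{\log M}\,|m|_{3I}. \tag{4.11}$$

*Proof* Both parts use a weighted $\ell_r$-sum $Y$ of $X$, indexed by an interval $I'$. Write $\mathbf x_n=(x_{i+n})_{i\in I'}$, and use the same notation for the other sequences. Let $F$ act coordinatewise, and let $\mathbf B_n$ be the product of the operators $B_{i+n}$, $i\in I'$.

By (2.4), Hölder's inequality and Lemma 4.2, the operators $\mathbf B_n$ are $m$-accretive and satisfy (C2). For the same reasons,

$$\langle\mathbf a-\mathbf a',J(\mathbf y-\mathbf y')\rangle\ge-\tfrac14\big(\|\mathbf m_n\|^2+\|\mathbf m_l\|^2\big) \tag{4.12}$$

whenever $\mathbf a\in\mathbf B_n\mathbf y$ and $\mathbf a'\in\mathbf B_l\mathbf y'$.

*Proof of (4.10).* Put $V=|a|_{3I}+\sqrt M\,|e|_{3I}$. Then $V\lesssim|a|_{3I}+DM^{-\gamma}$, and by (4.2) we may assume that $V>0$. Let $H$ be the largest number of the form $H_0^{\Lambda^i}$ with $H^{4r}\le M$. Then $\log M\lesssim\log H$ and $|e|_{3I}\le V/H^2$.

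Each outer third of $3I$ contains at least $H^{2r}$ disjoint blocks of $H+1$ consecutive integers. We can therefore choose $P=[i_1,i_1+H]$ in the left third and $P'=[i_2,i_2+H]$ in the right third so that

$$|a|_P\le V/H^2,\qquad|a|_{P'}\le V/H^2.$$

Take $I'=[i_1,i_2)$ with all weights equal to one. Let $U$ be the cyclic shift $(U\xi)_i=\xi_{i+1}$, where $i_2$ is identified with $i_1$. Put

$$\nu=|m|_{I'}+\frac{4V}{\log H}.$$

For $0\le n\le H$, inequalities (4.2) give

$$\|\mathbf m_n\|\le|m|_{I'}+V/H^2\le\nu,\qquad\|\mathbf y_n-\mathbf x_{n+1}\|\le|m|_{I'}+2V/H^2\le\nu.$$

We also have

$$\|\mathbf v_n-\mathbf a_n\|\le V/H^2\le\nu/H,\qquad\|\mathbf v_0\|\le V\le\nu\log H.$$

For $n<H$, the only possibly nonzero coordinate of $\mathbf v_{n+1}-U\mathbf v_n$ is $v_{i_2+n}-v_{i_1+n}$. Its norm is at most $4V/H^2\le\nu/H$. Together with (4.12), these estimates show that we have an $H$-chain with tolerance $\nu$.

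Theorem 3.1 now gives

$$\|\mathbf m_1\|\le\|F\mathbf x_1-F\mathbf y_0\|+\|F\mathbf y_0-F\mathbf y_1\|\le\sigma\nu+\nu/4\le\nu/2.$$

Hence $|m|_{I'}\le\|m_{i_1}\|+\|\mathbf m_1\|\le V/H^2+\nu/2$. Substituting the value of $\nu$, we obtain $|m|_{I'}\le6V/\log H$. Since $I\subset I'$, this proves (4.10).

*Proof of (4.11).* Put $\chi_i=\max\{0,1-2\operatorname{dist}(i,I)/M\}$. Take $I'=\{i:\chi_i>0\}$ with weights $\chi_i^r$, and set

$$k=\lfloor\sqrt M\rfloor,\qquad\tau=\frac{4D(3M)^{1/r}}{M},\qquad\nu=|m|_{3I}+\tau,\qquad s=\|\mathbf v_0\|.$$

For large $M$, all indices used below lie in $3I$. We have $|e|_{3I}\le\tau$. Since $|\chi_i-\chi_{i-1}|\le2/M$, Minkowski's inequality gives

$$\big|\|\mathbf x_1-\mathbf x_{l+1}\|-\|\mathbf x_0-\mathbf x_l\|\big|\le\tau,\qquad0\le l<k.$$

By (4.2) and (4.12), the four displayed hypotheses on the sequences in Lemma 3.1 hold.

Suppose that $s>0$. If $\Delta>s/4$, the definition of $\Delta$ gives $s\lesssim k\tau+\nu\sqrt{\log M}$. If $\Delta\le s/4$, the lemma gives

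$$\tfrac34ks\le\|\mathbf x_0-\mathbf x_k\|\le2D(3M)^{1/r}=\tfrac12M\tau.$$

In all cases, $s\lesssim\sqrt M\,\tau+\sqrt{\log M}\,|m|_{3I}$. Since $|a|_I\le s+\tau$, this proves (4.11). □

The factor $\log M$ gained in (4.10) exceeds the factor $\sqrt{\log M}$ lost in (4.11). This allows us to combine the two estimates.

**Proposition 4.1** *Let $N\ge2$ be an integer. Suppose that $\|x_n-x^*\|\le D$ for $N\le n\le5N$, and $\|e_n\|\le D/(4N)$ for $N\le n<5N$. Then*

$$|a|_{[2N,4N)}\lesssim DN^{-\gamma},\qquad\sum_{2N\le n<4N}\|m_n\|^2\lesssim\frac{D^2}{(\log N)^2}. \tag{4.13}$$

*Proof* On $W=[N,5N)$ we have $\|m_n\|\le\|a_n\|\le3D$. We may therefore assume that $N$ is large. Call an interval $I$ *admissible* if $21I\subset W$, and put

$$\Theta=\max\{|I|^\gamma|a|_I:I\text{ admissible}\}.$$

Let $I$ be admissible with $|I|=M\ge2$. The interval $9I$ is covered by at most $27$ of its subintervals of length $\lfloor M/2\rfloor$. Each of them is admissible, since its $21$-fold enlargement lies in $19I$. Hence

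$$|a|_{9I}\lesssim M^{-\gamma}\Theta. \tag{4.14}$$

If $M\ge M_0$, apply (4.11) to $I$ and (4.10) to $3I$. With (4.14), this gives

$$M^\gamma|a|_I\lesssim D+\frac{\Theta}{\sqrt{\log M}}.$$

Choose $M_1=M_1(X,\gamma)\ge M_0$ so that the coefficient of $\Theta$, including the implied constant, is at most $1/2$ for $M\ge M_1$. For $M<M_1$, the bound $\|a_n\|\le3D$ gives $M^\gamma|a|_I\lesssim D$. Taking the maximum over $I$, we conclude that $\Theta\lesssim D$.

Now cover $[2N,4N)$ by at most $40$ of its subintervals of length $\lfloor N/10\rfloor$. They are admissible, which proves the first estimate in (4.13). Applying (4.10) and (4.14) to them gives

$$|m|_{[2N,4N)}\lesssim\frac{DN^{-\gamma}}{\log N}.$$

The second estimate follows from Hölder's inequality, in the form

$$\sum_{n\in I}\|\xi_n\|^2\le|I|^{2\gamma}|\xi|_I^2. \tag{4.15}$$

□

We can now prove stability without assuming that the iterates are bounded.

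**Theorem 4.1** *Let $(X,C)$ be as in* (I) *or* (II), *and let $0\le\gamma<1/2$. There are constants $\sigma_0,\kappa>0$, depending only on $X$ and $\gamma$, with the following property. Let $A:C\to X$ be accretive and $L$-Lipschitz, let $x^*\in\Omega$, and let $0<hL\le\sigma_0$. For the iterates of Algorithm 4.1, put*

$$d_n=\max\Big\{\|x_n-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\rho}\Big\}.$$

*Then:*

(i) *$\|x_n-x^*\|\le2d_0$ for all $n\ge0$;*

(ii) *$\sum_{n\ge0}\|m_n\|^2\le\kappa d_0^2$;*

(iii) *for all $n\ge1$, the residuals $x_n-y_n=x_n-\Pi_C(x_n-hAx_n)$ satisfy*

$$\|x_n-y_n\|\le\frac{\kappa d_0}{n^\gamma},\qquad\Big(\frac1n\sum_{n\le l<2n}\|x_l-y_l\|^2\Big)^{1/2}\le\frac{\kappa d_0}{\sqrt n}.$$

*For method* (1.2), *these estimates hold with $d_0=\|x_0-x^*\|$.*

*Proof* By Lemma 1.1, $\|y_n-x^*\|\le(1+\sigma)d_n$ and $\|z_n-x^*\|\le2d_n$. Also $\|f(x_n)-x^*\|\le d_n$. Consequently,

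$$\|m_n\|\le3\sigma d_n,\qquad\|e_n\|\le\frac{3d_n}{n+2}. \tag{4.16}$$

Taking $\xi=x^*$ in (4.9) and using the convexity of the squared norm, we obtain

$$d_{n+1}^2\le d_n^2+2K\|m_n\|^2. \tag{4.17}$$

Call an integer $t\ge1$ *good* if $d_n\le2d_0$ for all $n\le t$, for every starting point and every sequence $\{\beta_n\}$ allowed in Algorithm 4.1. By (4.16) and (4.17), $t=1$ is good when $6K\sigma^2\le1$.

Suppose that $t$ is good. Every tail of an allowed sequence $\{\beta_n\}$ is again allowed. Restarting at the times $t,2t,3t,4t$ therefore gives $d_n\le32d_0$ for $n\le5t$. By (4.16), Proposition 4.1 applies with $D=384d_0$ to every $N$ with $2\le N\le t$.

Fix an integer $i_0\ge1$. For $n<2^{i_0+1}$, use (4.16). Every other index $n<2t$ lies in a block $[2N,4N)$ with $N=2^i\le t$ and $i\ge i_0$. Hence

$$\sum_{n<2t}\|m_n\|^2\le\kappa_1\Big(2^{i_0}\sigma^2+\sum_{i\ge i_0}\frac1{i^2}\Big)d_0^2, \tag{4.18}$$

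where $\kappa_1$ depends only on $X$ and $\gamma$.

First choose $i_0$ large, and then choose $\sigma_0\le\min\{\sigma_1,(6K)^{-1/2}\}$ small, so that the right side of (4.18) is at most $3d_0^2/(2K)$ for $\sigma\le\sigma_0$. These choices do not depend on $t$. By (4.17), $2t$ is good. Induction proves (i), and (4.18) then proves (ii).

Proposition 4.1 now applies to every $N\ge2$. Its first estimate, together with (4.2) and (4.15), gives (iii) for $n\ge4$. For smaller $n$, use $\|x_l-y_l\|\le3d_l\le6d_0$. Finally, when $\beta_n\equiv0$, we may take $f\equiv x^*$. □

In the next two theorems, $\sigma_0(X)$ is the constant of Theorem 4.1 for $\gamma=0$.

**Theorem 4.2** *Let $(X,C)$ be as in* (I) *or* (II). *Let $A:C\to X$ be accretive and $L$-Lipschitz with $\Omega\ne\emptyset$, and let $0<hL\le\sigma_0(X)$. Then, for every $x_0\in C$, Korpelevich's sequence* (1.2) *converges weakly to a solution of* (1.1).

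*Proof* Here $x_{n+1}=z_n$. Iterating (4.9) and using Theorem 4.1(ii), we find that

$$\sup_{l\ge0}\|x_{n+l}-T^lx_n\|\le\epsilon_n:=\Big(2K\sum_{i\ge n}\|m_i\|^2\Big)^{1/2}\longrightarrow0.$$

By Lemma 2.3, for each $n$ the sequence $\{T^lx_n\}_l$ converges weakly to some $w_n\in\Omega$. By weak lower semicontinuity of the norm, every weak cluster point $w$ of $\{x_n\}$ satisfies $\|w-w_n\|\le\epsilon_n$ for all $n$. Thus $w$ is the norm limit of $\{w_n\}$. In particular, it is unique and belongs to the closed set $\Omega$.

Since $\{x_n\}$ is bounded and $X$ is reflexive, the whole sequence converges weakly to this point. □

**Theorem 4.3** *Under the assumptions of Theorem 4.2, let $f:C\to C$ be a contraction. Let $\{\beta_n\}$ be nonincreasing, with $0<\beta_n\le1/(n+2)$ and $\sum\beta_n=\infty$. Then the sequence generated by Algorithm 4.1 converges strongly to the unique $\tilde x\in\Omega$ such that*

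$$\langle\tilde x-f(\tilde x),J(\tilde x-x)\rangle\le0,\quad\forall x\in\Omega.$$

*Proof* Put $\xi_0=x_0$ and $\xi_{n+1}=\beta_nf(\xi_n)+(1-\beta_n)T\xi_n$. By Lemma 2.4, $\xi_n\to\tilde x$. Convexity of the squared norm and (4.9) give

$$\|x_{n+1}-\xi_{n+1}\|^2\le\big(1-(1-\rho^2)\beta_n\big)\|x_n-\xi_n\|^2+2K\|m_n\|^2.$$

Theorem 4.1(ii) and Lemma 2.5 show that $\|x_n-\xi_n\|\to0$. □

The following example shows why the Hilbert space argument does not extend. It also shows that the exponent $1/2$ in Theorem 4.1(iii) cannot in general be increased.

**Example 4.1** Let $2<p<\infty$, and let $C=X$ be complex $\ell_p$, regarded as a real space. This is an instance of setting (I). Define

$$(Ax)(l)=\mathrm i\,2^{-l}x(l),\qquad l\ge1.$$

Then $\langle Ax,Jx\rangle=0$ for all $x$. Thus $A$ is accretive and Lipschitz, but it is not inverse-strongly accretive. The forward iteration $x_{n+1}=x_n-hAx_n$ is unbounded for every $h>0$ and every $x_0\ne0$.

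For $0<h\le1$, each step of (1.2) multiplies $|x_n(l)|^2$ by

$$1-h^24^{-l}+h^416^{-l}\ge1-4^{-l}.$$

Hence $\|Ax_n\|^2\ge4^{-l-1}|x_0(l)|^2$ for $4^{l-1}\le n<4^l$. If $x_0\in\ell_p\setminus\ell_2$, it follows that

$$\sum_n\|x_n-y_n\|^2=h^2\sum_n\|Ax_n\|^2\ge\frac{3h^2}{16}\sum_l|x_0(l)|^2=\infty.$$

**Remark 4.1** The constant $\sigma_0$ produced by the proof is very small, and we make no claim about the largest admissible step. Our results do not cover arbitrary sunny nonexpansive retracts, the spaces $L_p$ with $1<p<2$, or uniformly convex spaces whose modulus is not of power type. The special form of $C$ is used only to prove Lemma 4.2.
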